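\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\title{Optimal prediction in \emph{factor} regression models --\\ Gaussian universality and its breakdown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

We study over-parameterized factor regression models (FRM) in which the numbers of factors, samples, and features grow proportionally. The loadings are Gaussian and unknown, and the factors are independent draws from a non-Gaussian law. Ridge estimators have the same limiting risk for every such law. We show that whether the \emph{best of all predictors} shares this universality depends on a single property: whether individual loading vectors can be estimated with nonvanishing correlation. Where they cannot, the Bayes risk converges to an explicit value that does not depend on the factor law, and a spectral predictor attains it. Where they can, the Bayes risk is strictly smaller, and every spectral predictor is suboptimal. Both phases occur. For $\pm1$ factors we locate the transition up to a constant factor, and sharply as the number of factors per sample tends to zero. The same dichotomy holds for denoising the feature matrix. This gives a rigorous universal phase, and a transition out of it, for a matrix factorization model of extensive rank whose prior is not rotationally invariant.

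\medskip\noindent{\bf Index Terms: Factor regression model; Bayes risk; Universality; Extensive rank; Phase transitions}.

\section{Introduction}

Interpolating estimators can predict well when features and responses are driven by common latent factors. Risk bounds of this kind appear in \cite{BSW}, and exact formulas for a latent space model in \cite{HMRT}. Stojnic \cite{Sto} computed the exact risk of ridge regression and of minimum norm interpolation in the FRM when the number of factors is proportional to the other two dimensions.

Two observations accompany the formulas of \cite{Sto}. In simulations, replacing Gaussian entries by $\pm1$ or uniform ones leaves the risk unchanged. Also, under heavy over-parametrization interpolation is almost as good as tuned ridge, which is read there as evidence that simple methods can match sophisticated ones. Both observations concern linear estimators. A general learner could try to find the factors and then use the fact that they are, say, binary. One would like to know when this pays off.

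With proportionally many factors, the question belongs to Bayesian matrix factorization of \emph{extensive rank} \cite{KKMSZ,MKMZ,BM}. Low rank methods do not apply there, and spherical integrals need a rotationally invariant prior. For other priors, heuristic and numerical work suggests a phase in which the prior is irrelevant, followed by one in which the factors can be recovered \cite{BCKO}. In this paper we prove this picture for the FRM and determine what it implies for prediction.

\section{Factor regression models with independent factors --- mathematical setup}

The model is
\begin{equation}\label{model}
X=ZL+E\in\mR^{m\times n},\qquad y=Z\bar\beta+\sigma v\in\mR^m,\qquad L=\sqrt{\rho/k}\,W .
\end{equation}
Here $W\in\mR^{k\times n}$, $E$, $v$, and $\sqrt k\bar\beta$ have iid standard normal entries. The entries of $Z\in\mR^{m\times k}$ are iid from a bounded symmetric law $P_z$ of variance one. These five objects are independent. The constants $\rho,\sigma>0$ are fixed, and $\rho$ is the factor SNR of \cite{Sto}. The rows of $L$ and $W$ are $\ell_a$ and $w_a$. We also use $P_z=N(0,1)$ as a reference case.

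\subsection{Linear versus unrestricted prediction}

The first row is the test point and the others are the training sample. A \emph{predictor} is any measurable function $\hat y$ of $(X,y_2,\dots,y_m)$. Its excess risk and the optimal excess risk are
\begin{equation}
R(\hat y)=\mE(\hat y-y_1)^2-\sigma^2,\qquad R_{opt}=\inf_{\hat y}R(\hat y).
\end{equation}
For $\hat y=X_{1,:}\hat\beta$ this is the excess risk of \cite{Sto}, averaged over the data and the parameters. A predictor may use $P_z$, $\rho$, $\sigma$, and $k$, and has unlimited computing power.

\subsection{Key ingredients of the problem}

\subsubsection{Dimensions and conventions}

All limits are taken as $k\to\infty$ with
\[
m/n\to\alpha\in(0,1),\qquad k/m\to\kappa\in(0,\infty).
\]
The results also hold along subsequences. Constants $c,C>0$ do not depend on $k$. Put
\[
N=ZZ^T/k,\qquad \Gamma=I+\rho N,\qquad K=\sigma^2I+N,\qquad S=XX^T/n .
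\]
Given $Z$, the columns $x_1,x_2,\dots$ of $X$ are iid $N(0,\Gamma)$, and $y\sim N(0,K)$. We write $X_j$ for the first $j$ columns, allowing $j>n$, and $S_j=X_jX_j^T/j$. The rows of $X$ are $r_1,\dots,r_m$. For random $m\times m$ matrices set
\[
\tau(B)=\tfrac1m\mE\tr B,\qquad \|B\|_\tau^2=\tfrac1m\mE\|B\|_F^2,\qquad B\approx B'\ \Longleftrightarrow\ \|B-B'\|_\tau\to0 .
\]
The last two notations are used for vectors in $\mR^m$ as well.

The operator norms $\|\cdot\|$ of $L$, $\Gamma$, $S$, and $S^{-1}$ have bounded moments of each fixed order, and exceed a suitable constant with probability at most $e^{-ck}$. By Jensen's inequality the same is true for any conditional expectation of $\Gamma$. These exceptional events contribute $o(1)$ to the expectations below, and we discard them without comment. We also use that an $M$-Lipschitz function acts on symmetric matrices as an $M$-Lipschitz map in Frobenius norm.

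\subsubsection{Spectral statistics}

The spectrum of $N$ has a Marchenko--Pastur limit that does not depend on $P_z$. Hence the spectrum of $S$ converges to a law $\mu$ that depends only on $(\alpha,\kappa,\rho)$. We use two known facts. By \cite{SC}, $\mu$ has a continuous density with compact support in $(0,\infty)$, and $s(\lambda)=\lim_{\epsilon\downarrow0}\int(t-\lambda-i\epsilon)^{-1}\mu(dt)$ is continuous for $\lambda>0$. By \cite{LP}, for continuous $f$, almost surely,
\begin{equation}\label{LP}
\tfrac1m\tr\Gamma f(S)\to\int f\xi\,d\mu,\qquad \tfrac1m\tr\Gamma^{-1}f(S)\to\int f\eta\,d\mu,
\end{equation}
where
\[
\xi(\lambda)=\frac{\lambda}{|1-\alpha-\alpha\lambda s(\lambda)|^2},\qquad
\eta(\lambda)=\frac{1-\alpha-2\alpha\lambda\operatorname{Re}s(\lambda)}{\lambda}.
\]
On the support of $\mu$ these functions are continuous, with $1\le\xi\le C$ and $0\le\eta\le1$. We extend them linearly across gaps of the support and by constants beyond it. Define
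\begin{equation}\label{Rstar}
\zeta=\sigma^2+\frac{\xi-1}{\rho},\qquad R_*=\left(\int\frac{d\mu}{\zeta}\right)^{-1}-\sigma^2 .
\end{equation}
Since $\int\zeta\,d\mu=1+\sigma^2$ and $\zeta$ is not constant, $R_*$ is strictly below the null risk $1$.

\subsubsection{Spectral predictors}

Let $f>0$ be continuous on $(0,\infty)$, with $f$ and $1/f$ polynomially bounded in $\lambda+1/\lambda$. Put
\begin{equation}
Q=f(S),\qquad \hat y_f=y_1-(Qy)_1/Q_{11}.
\end{equation}
The coefficient of $y_1$ cancels, so $\hat y_f$ is a predictor. By block inversion, $f(\lambda)=1/(\lambda+t)$ gives ridge regression and $f(\lambda)=1/\lambda$ gives the minimum norm interpolator.

\begin{lemma}[Spectral risk]\label{spec}
For every $P_z$ we have $f(S)_{11}\to\int f\,d\mu$ in probability, and
\[
R(\hat y_f)\to\frac{\int\zeta f^2d\mu}{(\int f\,d\mu)^2}-\sigma^2\ \ge\ R_* .
\]
Equality holds exactly when $f$ is proportional to $1/\zeta$ on the support of $\mu$.
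\end{lemma}
\begin{proof}
Write $T=X^TX/n=T_i+r_ir_i^T/n$. Then $(S^p)_{ii}=r_i^TT^{p-1}r_i/n$ is a fixed polynomial in the forms $r_i^TT_i^jr_i/n$. Given $L$ and the other rows, such a form has variance $O(1/n)$ and mean $\frac1n\tr(I+L^TL)T^j+O(1/n)$. The main term does not depend on $i$, so $(S^p)_{11}-\frac1m\tr S^p\to0$. Polynomial approximation gives the first claim. By exchangeability of the rows,
\[
\mE(\hat y_f-y_1)^2=\mE\,\frac{(QKQ)_{11}}{Q_{11}^2}=\frac{\tau(KQ^2)}{(\int f\,d\mu)^2}+o(1).
\]
Now apply (\ref{LP}) and the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Hidden and exposed loadings}

Let $W'$ be a sample from the posterior law of $W$ given $X$. We measure recovery of individual loading vectors, up to signs and order, by
\begin{equation}\label{overlap}
\cO(m,n,\rho)=\frac1k\sum_{a,b=1}^k\mE\Big(\frac{w_a\cdot w_b'}{n}\Big)^4
=\frac1{kn^4}\,\mE\Big\|\mE\Big[\sum_aw_a^{\otimes4}\,\Big|\,X\Big]\Big\|_F^2 .
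\end{equation}
Since $\sum_b(w_1\cdot w_b'/n)^2\le C$, we have $\cO\to0$ if and only if $\max_b|w_1\cdot w_b'|/n\to0$ in probability. The second expression in (\ref{overlap}) shows that $n^4\cO$ is nondecreasing in each of $m$, $n$, and $\rho$. Put $\cO_t=\cO(\lfloor tm\rfloor,\lfloor tn\rfloor,t\rho)$. We call the loadings
\[
\text{\emph{hidden} if }\ \cO_t\to0\text{ for some }t>1,\qquad\quad
\text{\emph{exposed} if }\ \liminf\cO_t>0\text{ for some }t<1 .
\]
Only critical points escape both definitions. Indeed, pass to a subsequence along which $\cO_t$ converges for every rational $t$. By monotonicity there is $t_c\in[0,\infty]$ such that the model dilated by $t$ has hidden loadings for $t<t_c$ and exposed loadings for $t>t_c$.

\subsection{Related literature and our contributions}

The papers \cite{BSW,HMRT,Sto} analyze particular linear estimators. More recent work optimizes over spectral filters \cite{LMS,LGH,SKD}, or finds minimax rates in a Gaussian model with noisy covariates \cite{DPR}. These results do not bound the risk of a predictor that exploits non-Gaussian factors.

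Rotationally invariant denoisers were developed in \cite{LP,BABP}. Their optimality under invariant priors is studied in \cite{MKMZ,TEKMZ}. For the symmetric model $ZZ^T+\text{noise}$ with iid non-Gaussian $Z$, Semerjian \cite{Sem} conjectured that they remain optimal among polynomials of bounded degree. The closest work is that of Barbier, Camilli, Ko, and Okajima \cite{BCKO}. From simulations and mean field arguments for the symmetric model, they proposed a universal ``denoising'' phase and a ``factorization'' phase, separated by a first order transition. That picture is theirs. Our model is its rectangular counterpart with one Gaussian factor, and we are not aware of an earlier proof of the universal phase in either model.

We prove the following, with $\omega=\rho/(\kappa\sqrt\alpha)=\lim\rho\sqrt{mn}/k$.
\begin{itemize}
\item If the loadings are hidden, then $R_{opt}\to R_*$ (Theorem \ref{thm1}). If they are exposed, then $\limsup R_{opt}<R_*$ (Theorem \ref{thm2}).
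\item The same dichotomy holds for the error in estimating $ZL$. In the hidden phase the mutual information is also universal (Corollary \ref{cor}).
\item For $\pm1$ and uniform factors the loadings are hidden whenever $\omega<1$, and exposed when $\omega>1$ and $\kappa$ is small. For finitely supported $P_z$ and any $\kappa<1$, they are exposed once $\omega$ exceeds a constant (Theorem \ref{thm3}).
\end{itemize}

\section{Precise analysis of the optimal excess risk}

The analysis has three parts. We first show that the law of $X$ is nearly invariant under rotations of the rows exactly when the loadings cannot be recovered. We then show that near invariance determines the posterior mean of $\Gamma$. Finally, we show that this posterior mean determines the prediction risk.

\subsection{Rotational information}

Let $p$ be the density of $X$ and let $A=\mE[\Gamma^{-1}|X]$. Conditioning on $Z$, or on $ZL$, gives two expressions for the score:
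\begin{equation}\label{score}
-\nabla\log p(X)=AX=\mE[E|X].
\end{equation}
Put $\cC=n(AS-SA)$, and let $\nabla_i$ be the gradient in row $i$. Then $\cC_{ij}=-(r_j\cdot\nabla_i-r_i\cdot\nabla_j)\log p$ is the score for a rotation of rows $i$ and $j$. Our central quantity is
\begin{equation}\label{I}
\cI(m,n,\rho)=\|AS-SA\|_\tau^2=\frac{m-1}{n^2}\,\mE\,\cC_{12}^2 .
\end{equation}
It vanishes for Gaussian factors. It is a finite dimensional relative of Voiculescu's liberation Fisher information \cite{Voi}. With $\partial_{ia}=\ell_a\cdot\nabla_i$, integration by parts gives, for smooth $\Phi(X)$,
\begin{equation}\label{ibp}
\mE[\cC_{12}\Phi]=\mE(r_2\cdot\nabla_1-r_1\cdot\nabla_2)\Phi
=\sum_{a=1}^k\mE\big[Z_{2a}\partial_{1a}\Phi-Z_{1a}\partial_{2a}\Phi\big].
\end{equation}
In the second step, the noise parts of $r_1$ and $r_2$ each produce $\mE\nabla_1\cdot\nabla_2\Phi$ and cancel.

\step{1) Upper bound by the overlap:}
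The following lemma is the main step of the paper. A Taylor expansion of (\ref{ibp}) in $Z$ would require control of the derivatives of $\Phi$, which we do not have. We move all derivatives onto a small part of the noise instead.

\begin{lemma}\label{upper}
For fixed $\rho'>\rho$ we have $\cI(m,n,\rho)\le C\sqrt{\cO(m,n,\rho')}$.
\end{lemma}
\begin{proof}
Let $z^*$ have the zero bias law of $P_z$ \cite{GR}. It is bounded and satisfies $\mE z\varphi(z)=\mE\varphi'(z^*)$ for smooth $\varphi$. Take independent copies $Z^*_{ia}$ and put $\delta_{ia}=Z_{ia}^*-Z_{ia}$. Differentiating $\Phi(X)$ in $Z_{ia}$ amounts to applying $\partial_{ia}$. So, for $\Phi\in C_c^\infty$, (\ref{ibp}) becomes
\begin{equation}\label{zb}
\mE[\cC_{12}\Phi]=\sum_a\mE\big[(\partial_{1a}\partial_{2a}\Phi)(X+\delta_{2a}e_2\ell_a^T)-(\partial_{1a}\partial_{2a}\Phi)(X+\delta_{1a}e_1\ell_a^T)\big],
\end{equation}
where $e_1,e_2$ are coordinate vectors.

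Let $\epsilon^2=1-\rho/\rho'$ and split the noise as $X=X'+\epsilon G$, where $X'=ZL+\sqrt{1-\epsilon^2}E'$ and $G$ is an independent standard normal matrix with rows $g_i$. Up to scale, $X'$ is the model with SNR $\rho'$. Define
\[
\cE_a(s,t)=\exp\Big(\frac{(sg_1+tg_2)\cdot\ell_a}{\epsilon}-\frac{(s^2+t^2)\|\ell_a\|^2}{2\epsilon^2}\Big).
\]
A Gaussian shift gives $\mE_G\Phi(X+(se_1+te_2)\ell_a^T)=\mE_G[\Phi(X)\cE_a(s,t)]$. Differentiate in $s$ and $t$ and insert the result in (\ref{zb}):
\[
\mE[\cC_{12}\Phi]=\mE\Big[\Phi(X)\sum_aH_a\Big],\qquad
H_a=\partial_s\partial_t\cE_a(0,\delta_{2a})-\partial_s\partial_t\cE_a(\delta_{1a},0).
\]
Thus $\cC_{12}=\mE[\sum_aH_a|X]$. Since $X$ is a function of $(X',G)$, Jensen's inequality gives
\[
\mE\,\cC_{12}^2\le\mE\Big(\mE\Big[\sum_aH_a\,\Big|\,X',G\Big]\Big)^2=\sum_{a,b}\mE[H_aH_b'].
\]
Here $H_b'$ is built from the same $G$ and from a copy $(L',\delta')$ of $(L,\delta)$ that is conditionally independent given $X'$. The matrix $G$ is independent of both copies, so it can be integrated out. With $q_{ab}=\ell_a\cdot\ell_b'/\epsilon^2$,
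\[
\mE_G\,\cE_a(s,t)\cE_b'(s',t')=e^{(ss'+tt')q_{ab}} .
\]
Differentiate in all four variables and put $\chi(u)=(1+u)e^u$. We obtain
\[
\mE_GH_aH_b'=q_{ab}^2\big[\chi(\delta_{2a}\delta_{2b}'q_{ab})+\chi(\delta_{1a}\delta_{1b}'q_{ab})-2\big].
\]
The term of order $q_{ab}^2$ cancels because $\chi(0)=1$. Therefore
\[
\mE\,\cC_{12}^2\le C\sum_{a,b}\mE|q_{ab}|^3e^{C|q_{ab}|}
\le C\Big(\sum_{a,b}\mE q_{ab}^4\Big)^{1/2}\Big(\sum_{a,b}\mE q_{ab}^2e^{2C|q_{ab}|}\Big)^{1/2}.
\]
The first sum is at most $Ck\,\cO(m,n,\rho')$. The second is at most $Ck$. Indeed, the matrix $(q_{ab})$ has operator norm at most $\|L\|\|L'\|/\epsilon^2$, and $\|L\|^2$ has bounded exponential moments of each fixed order as $k\to\infty$. Now use (\ref{I}).
\end{proof}

\step{2) Lower bound by the overlap:}
Two independent copies of a non-Gaussian variable are never jointly rotation invariant. We apply this classical fact to projections on estimated loadings, using a cumulant contrast as in independent component analysis \cite{Com}.

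\begin{lemma}\label{lower}
If $\cI(m,n,\rho)\to0$, then $\cO(m-2,n,\rho)\to0$.
\end{lemma}
\begin{proof}
Since $P_z$ is symmetric and not Gaussian, its first nonzero cumulant beyond the variance has even order $2d\ge4$. Call it $\gamma$. Let $L'$ be a posterior sample of $L$ given rows $3,\dots,m$. Put $q_{ab}=\ell_a\cdot\ell_b'$, $u_b=\ell_b'\cdot r_1$, $\tilde u_b=\ell_b'\cdot r_2$, and
\[
\Phi=\sum_bu_b^{2d-1}\tilde u_b .
\]
Identity (\ref{ibp}) applies with rows $3,\dots,m$ and the sampling randomness held fixed. Given $(L,L')$, the vectors $u$ and $\tilde u$ are iid and centered. The cumulants of $u_b$ of orders $3,\dots,2d-1$ vanish, and that of order $2d$ is $\gamma\sum_aq_{ab}^{2d}$. Hence
\[
\mE[\cC_{12}\Phi]=\sum_b\mE\big[(2d-1)u_b^{2d-2}\tilde u_b^2-u_b^{2d}\big]=-\gamma\sum_{a,b}\mE q_{ab}^{2d}.
\]
The conditional covariance $L'(I+L^TL)L'^T$ of $\tilde u$ has bounded norm, so $\mE\Phi^2\le Ck$. Cauchy--Schwarz gives $\frac1k\sum\mE q_{ab}^{2d}\le C\sqrt{\cI}\to0$. Since $\frac1k\sum\mE q_{ab}^2\le C$, H\"older's inequality gives $\frac1k\sum\mE q_{ab}^4\to0$.
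\end{proof}

\subsection{From rotations to posterior means}

\step{1) The posterior mean of $\Gamma^{-1}$:}
A matrix that almost commutes with $S$ is concentrated near the diagonal in the eigenbasis of $S$, but it need not be close to a function of $S$. To close this gap we compute the mass of $\Gamma^{-1}$ near the diagonal.

Let $(\lambda_i,u_i)$ be the eigenpairs of $S$. Let $\pi$ be any subsequential limit of the measures
\[
\frac1m\mE\sum_{i,j}(u_i^T\Gamma^{-1}u_j)^2\delta_{(\lambda_i,\lambda_j)} .
\]
Its marginals are dominated by $\mu$. Given $\Gamma$, Gaussian integration by parts (the Stein--Haff identity) yields $\mE\langle\Gamma^{-1}X,V\rangle=\mE\operatorname{div}V$. Take $V=S^aBS^bX$ with $B\in\{I,\Gamma^{-1}\}$. A linear map $dX\mapsto B_1\,dX\,B_2$ has trace $\tr B_1\tr B_2$. Terms that contain $dX^T$ give a single trace, of size $O(m)$. The normalized traces concentrate by (\ref{LP}). Dividing by $mn$, we find
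\begin{align}
\tau(\Gamma^{-1}S^aBS^{b+1})={}&\tau(BS^{a+b})+\alpha\sum_{i+j=a-1}\tau(S^i)\tau(BS^{j+b+1})\nonumber\\
&+\alpha\sum_{i+j=b-1}\tau(BS^{a+i})\tau(S^{j+1})+o(1).\label{haff}
\end{align}
Let $B=\Gamma^{-1}$. The case $a=b=0$, and the difference between the cases $(a+1,b)$ and $(a,b+1)$, give
\begin{equation}\label{pi}
\int\lambda'\,d\pi=\int\eta\,d\mu,\qquad
(\lambda-\lambda')\,\pi(d\lambda,d\lambda')=\alpha\big(\eta(\lambda')-\eta(\lambda)\big)\mu(d\lambda)\mu(d\lambda').
\end{equation}
Since $\pi\ge0$, the function $\eta$ is nonincreasing. The case $B=I$, $b=0$ gives, for polynomials and hence for $C^1$ functions $f$,
\begin{equation}\label{single}
\int\lambda f\eta\,d\mu=\int f\,d\mu+\alpha\iint\lambda'\,\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}\,\mu(d\lambda)\mu(d\lambda').
\end{equation}
If $f$ is monotone with values in $[0,1]$, then $\int|f(\lambda+h)-f(\lambda)|\,d\lambda\le|h|$. As $\mu$ has a bounded density, the region $|\lambda-\lambda'|\le\delta$ then contributes at most $C\delta$ to the double integral. We may therefore mollify $\eta$ and pass to the limit $f=\eta$ in (\ref{single}). Together with (\ref{pi}) this gives
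\begin{equation}\label{diag}
\int\lambda\eta^2d\mu=\int\lambda'\,d\pi-\int_{\lambda\ne\lambda'}\lambda'\,d\pi=\int_{\lambda=\lambda'}\lambda'\,d\pi .
\end{equation}

\begin{lemma}\label{Alem}
If $\cI(m,n,\rho)\to0$, then $A\approx\eta(S)$.
\end{lemma}
\begin{proof}
Put $D=\Gamma^{-1}-\eta(S)$ and $B=A-\eta(S)=\mE[D|X]$. In the eigenbasis of $S$, let $D_\delta$ and $B_\delta$ retain the entries with $|\lambda_i-\lambda_j|\le\delta$. Expand the square and use (\ref{LP}). Along the subsequence that defines $\pi$,
\[
\limsup\frac1m\mE\sum_{|\lambda_i-\lambda_j|\le\delta}\lambda_jD_{ij}^2\le\int_{|\lambda-\lambda'|\le\delta}\lambda'\,d\pi-\int\lambda\eta^2d\mu .
\]
By (\ref{diag}) the right side tends to zero with $\delta$. The eigenvalues are bounded below, so $\lim_{\delta\to0}\limsup\|D_\delta\|_\tau=0$. Also $\|B-B_\delta\|_\tau^2\le\cI/\delta^2$. Finally,
\[
\|B\|_\tau^2=\tau(BD)\le\|B\|_\tau\|D_\delta\|_\tau+\|B-B_\delta\|_\tau\|D\|_\tau .
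\]
Let $k\to\infty$ and then $\delta\to0$. The subsequence was arbitrary.
\end{proof}

\step{2) The posterior mean of $\Gamma$:}
Write $\hat\Gamma_j=\mE[\Gamma|X_j]$. For a sequence $j=n+o(n)$, consider the property
\[
({\rm G}_j):\qquad \hat\Gamma_j\approx\xi(S_j).
\]
Any two such sequences satisfy $\xi(S_i)\approx\xi(S_j)$. Conditioning on $X_i$ then shows that $({\rm G}_j)$ implies $({\rm G}_i)$ when $i\le j$.

We also need to remove one column from $S$. Expand $S_n^px_n$ using $S_n=\frac{n-1}nS_{n-1}+x_nx_n^T/n$. Each scalar $x_n^TS_{n-1}^jx_n/n$ converges to $\alpha\int\lambda^j\xi\,d\mu$ in every $L^q$. Thus for each polynomial $f$ there is a polynomial $\tilde f$ with the same leading term such that
\begin{equation}\label{update}
f(S_n)x_n\approx\tilde f(S_{n-1})x_n .
\end{equation}
The map $f\mapsto\tilde f$ is linear and triangular, hence bijective. Moreover, by exchangeability of the columns,
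\begin{equation}\label{exch}
\|(A-f(S))x_n\|_\tau=\|(A-f(S))S^{1/2}\|_\tau .
\end{equation}

\begin{lemma}\label{Glem}
If $\cI(m,n,\rho)\to0$, then $({\rm G}_{n-1})$ holds.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. By Lemma \ref{Alem}, (\ref{update}), and (\ref{exch}), there is a polynomial $\tilde f$ such that $e=Ax_n-\tilde f(S_{n-1})x_n$ satisfies $\limsup\|e\|_\tau\le\epsilon$. Since $\mE[Ax_nx_n^T|X_{n-1}]=\mE[\Gamma^{-1}x_nx_n^T|X_{n-1}]=I$,
\[
\hat\Gamma_{n-1}^{-1}-\tilde f(S_{n-1})=\mE[ex_n^T|X_{n-1}]\,\hat\Gamma_{n-1}^{-1}.
\]
The coordinates of $\hat\Gamma_{n-1}^{-1/2}x_n$ are conditionally orthonormal, and $\hat\Gamma_{n-1}\succeq I$. By Bessel's inequality, the right side has $\tau$-norm at most $\|e\|_\tau$. Apply the Lipschitz function $u\mapsto1/\max(u,1/C)$ to both matrices on the left. We get $\limsup\|\hat\Gamma_{n-1}-\phi(S_{n-1})\|_\tau\le C^2\epsilon$ for a bounded continuous $\phi$.

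By (\ref{LP}), $\hat\Gamma_{n-1}-\xi(S_{n-1})$ is asymptotically orthogonal to $(\phi-\xi)(S_{n-1})$. So the same bound holds with $\xi$ in place of $\phi$. Let $\epsilon\to0$.
\end{proof}

\subsection{The conditional law of the responses}

Given $X$, the vector $y$ is a mixture of Gaussian vectors. We show that it behaves as a single Gaussian vector. Let $u=Z\beta$ for a fresh $\beta\sim N(0,I/k)$, and let $y^{(t)}=\sqrt t\,u+v$ with fresh standard normal $v$. A new feature has the form $y^{(\rho)}$, and $y/\sigma$ has the form $y^{(1/\sigma^2)}$.

\step{1) A criterion for a linear score:}
The next lemma is a Stein kernel argument (compare \cite{LNP}).

\begin{lemma}\label{gauss}
Let $\cF=\sigma(X_j)$ and $\hat N=\mE[N|\cF]$. Suppose that $\mE[N|\cF,y^{(T)}]\approx\hat N$ for a fixed $T$. Then, for each $0<t<T$,
\begin{equation}\label{lin}
\mE[v|\cF,y^{(t)}]\approx(I+t\hat N)^{-1}y^{(t)} .
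\end{equation}
Moreover, the conditional differential entropy satisfies $h(y^{(T)}|\cF)=\frac12\mE\log\det\big(2\pi e(I+T\hat N)\big)+o(m)$.
\end{lemma}
\begin{proof}
Let $\epsilon^2=1-t/T$. Split $y^{(t)}=y'+\epsilon g$, where $g$ is an independent standard normal vector and $y'$ is a rescaled copy of $y^{(T)}$. For a square integrable $\mR^m$-valued function $\phi$ of $(\cF,y^{(t)})$, put $\bar\phi(y')=\mE_g\phi$. Then $\nabla\bar\phi=\mE_g[g\phi^T]/\epsilon$, so $\|\nabla\bar\phi\|_F^2\le\mE_g\|\phi\|^2/\epsilon^2$. Given $(Z,\cF)$, both $u$ and $v$ are Gaussian. Integration by parts gives
\[
\frac1m\big|\mE\langle\sqrt t\,u-t\hat Nv,\phi\rangle\big|=\frac tm\big|\mE\langle N-\hat N,\nabla\bar\phi\rangle\big|
\le\frac t\epsilon\,\big\|\mE[N|\cF,y']-\hat N\big\|_\tau\|\phi\|_\tau .
\]
Since $\sqrt t\,u-t\hat Nv=y^{(t)}-(I+t\hat N)v$, taking the supremum over $\phi$ proves (\ref{lin}).

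It follows that the minimum mean square error for $u$ at each $t<T$ is $\mE\tr\hat N(I+t\hat N)^{-1}+o(m)$. It is always at most $m$. By \cite{GSV} it equals $2\frac d{dt}h(y^{(t)}|\cF)$. Integrate over $[0,T]$ and use dominated convergence.
\end{proof}

\step{2) Verifying the criterion:}
The response may be much less noisy than any feature. An averaging argument in the spirit of \cite{Mon} shows that it still does not help to estimate $N$.

\begin{lemma}\label{pin}
Let $r\to\infty$ with $r=o(n)$. If $({\rm G}_{n+r})$ holds, then (\ref{lin}) holds with $\cF=\sigma(X_n)$ for every $t>0$.
\end{lemma}
\begin{proof}
Fix $T>t$. The chain rule for mutual information gives
\[
\sum_{j=n}^{n+r-1}I(y^{(T)};x_{j+1}|X_j)\le I(y^{(T)};u)\le\tfrac m2\log(1+T).
\]
Choose $j$ for which the summand is $o(m)$. Both $({\rm G}_j)$ and $({\rm G}_{j+1})$ hold, so $\hat\Gamma_{j+1}\approx\hat\Gamma_j$. Lemma \ref{gauss}, applied to the column $x_{j+1}$, gives $h(x_{j+1}|X_j)=\frac12\mE\log\det(2\pi e\hat\Gamma_j)+o(m)$. Put $\Gamma'=\mE[\Gamma|X_j,y^{(T)}]$. The Gaussian maximum entropy bound gives $h(x_{j+1}|X_j,y^{(T)})\le\frac12\mE\log\det(2\pi e\Gamma')$. Subtracting,
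\[
\mE\log\det\hat\Gamma_j-\mE\log\det\Gamma'\le o(m).
\]
Now $\mE[\Gamma'|X_j]=\hat\Gamma_j$, and $\log\det$ is strongly concave in Frobenius norm on $\{I\preceq B\preceq CI\}$. Hence $\Gamma'\approx\hat\Gamma_j\approx\xi(S_n)$. Conditioning on $(X_n,y^{(T)})$ gives $\mE[\Gamma|X_n,y^{(T)}]\approx\xi(S_n)\approx\hat\Gamma_n$. This is the hypothesis of Lemma \ref{gauss}.
\end{proof}

\subsection{Optimal excess risk in the two phases}

\begin{theorem}[Universal phase]\label{thm1}
If the loadings are hidden, then
\[
\lim R_{opt}=R_*=\left(\int\frac{\mu(d\lambda)}{\sigma^2+(\xi(\lambda)-1)/\rho}\right)^{-1}-\sigma^2,
\]
and the spectral predictor $\hat y_{1/\zeta}$ attains this limit. For Gaussian factors the same holds at all parameter values.
\end{theorem}
\begin{proof}
Lemma \ref{spec} gives the upper bound. Let $r=\lceil\sqrt n\rceil$. By monotonicity, $\cO(m,n+r+1,\rho')\to0$ for some $\rho'>\rho$. Lemma \ref{upper} gives $\cI(m,n+r+1,\rho)\to0$. For Gaussian factors this quantity is zero. Lemma \ref{Glem} gives $({\rm G}_{n+r})$. Therefore $\hat K=\mE[K|X]\approx\zeta(S)$, and Lemma \ref{pin} gives $\hat v=\mE[v|X,y]\approx\sigma\hat K^{-1}y$. By exchangeability of the rows,
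\[
\mE\hat v_1^2=\sigma^2\tau(\hat K^{-1})+o(1)\to\sigma^2\int\frac{d\mu}{\zeta}.
\]
Any predictor $\hat y$ is independent of $v_1$. If its risk is finite, then
\[
\sigma=\mE(y_1-\hat y)v_1=\mE(y_1-\hat y)\hat v_1 .
\]
Cauchy--Schwarz gives $\mE(y_1-\hat y)^2\ge\sigma^2/\mE\hat v_1^2$, which tends to $R_*+\sigma^2$.
\end{proof}

\begin{theorem}[Breakdown of universality]\label{thm2}
If the loadings are exposed, then $\limsup R_{opt}<R_*$ for every $\sigma>0$. In particular, all spectral predictors, including tuned ridge regression and the minimum norm interpolator, are asymptotically suboptimal.
\end{theorem}
\begin{proof}
Suppose not. By Lemma \ref{spec}, $R_{opt}\to R_*$ along a subsequence.

We first derive $({\rm G}_n)$. Let $B$ be an $X$-measurable matrix with unit diagonal. Then $y_i-(By)_i$ predicts $y_i$ from $X$ and the other responses. By exchangeability, $\sigma^2+R_{opt}\le\tau(B\hat KB^T)$, where $\hat K=\mE[K|X]$. Put $Q=\zeta(S)^{-1}$ and $B_0=\operatorname{diag}(Q)^{-1}Q$, and let $\Delta$ be the off-diagonal part of $B_0\hat K$. The choice $B=B_0-\Delta/\|\hat K\|$ gives
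\[
R_{opt}\le R(\hat y_{1/\zeta})-\frac1m\mE\frac{\|\Delta\|_F^2}{\|\hat K\|}.
\]
Hence $\Delta\approx0$, and so $\hat K\approx\zeta(S)D$ for a bounded diagonal matrix $D$. The diagonal entries of $\hat K$ tend to $1+\sigma^2$ by the law of large numbers. Those of $\zeta(S)$ do so by Lemma \ref{spec}. Thus $D\approx I$, which gives $({\rm G}_n)$.

Next put $j=n-\lceil\sqrt n\rceil$, and let $A$ and $S$ now refer to the model with $j+1$ features. By (\ref{score}) and Lemma \ref{pin} with $t=\rho$,
\[
Ax_{j+1}\approx\hat\Gamma_j^{-1}x_{j+1}\approx\xi(S_j)^{-1}x_{j+1}.
\]
The second step uses $({\rm G}_j)$ and the bounded conditional covariance of $x_{j+1}$. Approximate $1/\xi$ by a polynomial and use the bijection in (\ref{update}). For each $\epsilon>0$ we obtain a polynomial $f$ with $\limsup\|(A-f(S))x_{j+1}\|_\tau\le\epsilon$. Since $f(S)$ commutes with $S$, (\ref{exch}) gives $\limsup\|AS-SA\|_\tau\le C\epsilon$. Hence $\cI(m,j+1,\rho)\to0$. Lemma \ref{lower} gives $\cO(m-2,j+1,\rho)\to0$. By monotonicity, $\cO_t\to0$ along the subsequence for every $t<1$, a contradiction.
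\end{proof}

\section{An analytical connection between FRM and matrix denoising}

Without the responses, (\ref{model}) is a noisy factorization of a matrix of rank proportional to its dimensions. Let
\[
{\rm MMSE}=\frac1{mn}\mE\big\|ZL-\mE[ZL|X]\big\|_F^2,\qquad M_*(\rho)=1-\int\lambda\eta^2\,d\mu .
\]
By (\ref{score}), $\mE[ZL|X]=(I-A)X$ and ${\rm MMSE}=1-\tau(ASA)$. By (\ref{LP}), $\tau(AS\eta(S))\to\int\lambda\eta^2d\mu$. Consequently
\begin{equation}\label{mmse}
{\rm MMSE}=M_*(\rho)-\|(A-\eta(S))S^{1/2}\|_\tau^2+o(1).
\end{equation}

\begin{corollary}[Denoising at extensive rank]\label{cor}
If the loadings are hidden, then ${\rm MMSE}\to M_*(\rho)$, the rotationally invariant estimator $(I-\eta(S))X$ is asymptotically Bayes optimal, and
\[
\frac1{mn}I(ZL;X)\to\int_0^\rho\frac{M_*(t)}{2t}\,dt .
\]
These are the limits for Gaussian factors. If the loadings are exposed, then $\limsup{\rm MMSE}<M_*(\rho)$.
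\end{corollary}
\begin{proof}
In the hidden phase, Lemmas \ref{upper} and \ref{Alem} give $A\approx\eta(S)$. The same holds at every smaller SNR, and for Gaussian factors. Use (\ref{mmse}) and integrate the I-MMSE relation \cite{GSV}, noting that ${\rm MMSE}\le\rho$. In the exposed phase, Lemma \ref{lower} gives $\liminf\cI>0$. Also $\cI\le C\|(A-\eta(S))S^{1/2}\|_\tau^2+o(1)$. Use (\ref{mmse}) again.
\end{proof}

\section{Locating the transition}

For $z\sim P_z$ and an independent $g\sim N(0,1)$, put
\[
F_z(t)=\mE\big(\mE[z|\sqrt t\,z+g]\big)^2,\qquad \Lambda=\sup_{t>0}F_z(t)/t .
\]
By \cite{GWSV}, $F_z'(t)=\mE\operatorname{Var}(z|\sqrt t\,z+g)^2$. Hence $1\le\Lambda<\infty$, and $\Lambda=1$ if the posterior variance never exceeds one. This is clear for $\pm1$ factors. For uniform factors the posterior is log-concave on the interval. It is therefore dominated in convex order by the truncated exponential law with the same mean, whose variance is at most that of the uniform law. So $\Lambda=1$ for both laws simulated in \cite{Sto}.

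\begin{theorem}[Both phases occur]\label{thm3}
Let $\omega=\rho/(\kappa\sqrt\alpha)$.
\begin{enumerate}
\item[(a)] If $\Lambda\omega^2<1$, the loadings are hidden.
\item[(b)] If $P_z$ has finite support, $\kappa<1$, and $\omega>C(P_z,\kappa)$, the loadings are exposed.
\item[(c)] If $\omega>1$ and $\kappa<\kappa_0(P_z,\alpha,\omega)$, the loadings are exposed.
\end{enumerate}
Here $C(P_z,\kappa)<\infty$ and $\kappa_0(P_z,\alpha,\omega)>0$.
\end{theorem}

For $\pm1$ and uniform factors, the critical value of $\omega$ thus tends to one as $\kappa\to0$. For $\pm1$ factors with $\rho$ and $\kappa<1$ fixed, part (b) shows that enough over-parametrization always leads to the exposed phase. There the ridge risk is universal and the optimal risk is not. The next two subsections prove the theorem.

\subsection{The hidden phase}

We use the rank one formula of Miolane \cite{Mio}. Let $Y=\sqrt{\theta/n}\,zw^T+E\in\mR^{m\times n}$, where $z$ has iid entries from $P_z$ and $w$ is standard normal. Put $F_w(t)=t/(1+t)$ and $\psi_\bullet(t)=\frac12\int_0^tF_\bullet$. Then
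\[
\tfrac1n\KL(Y\,\|\,E)\to\sup\big\{\alpha\psi_z(\theta q_w)+\psi_w(\theta\alpha q_z)-\tfrac12\theta\alpha q_zq_w\big\},
\]
where the supremum is over the nonnegative solutions of $q_z=F_z(\theta q_w)$, $q_w=F_w(\theta\alpha q_z)$. If $\Lambda\theta^2\alpha<1$, the only solution is zero and the divergence is $o(n)$. A single factor of (\ref{model}) has $\theta^2\alpha\to\omega^2$.

\begin{proof}[Proof of Theorem \ref{thm3}(a)]
The condition is open, so it suffices to prove $\cO(m,n,\rho)\to0$. Otherwise there is $\delta>0$ such that, along a subsequence, $\max_b|w_1\cdot w_b'|/n\ge\delta$ with probability at least $\delta$.

Consider $Y=z\ell_1^T+E$ with $m+m'$ rows, where $m'=\lceil\epsilon m\rceil$ and $(1+\epsilon)\Lambda\omega^2<1$. We test $Y$ against pure noise as follows. Add $k-1$ independently simulated factors to the first $m$ rows. Draw $W'$ from the posterior of model (\ref{model}) given the resulting matrix, and put $\hat w_b=w_b'/\|w_b'\|$. With $Y'$ denoting the last $m'$ rows, reject if
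\[
\max_b\|Y'\hat w_b\|^2\ge(1+\delta')m' .
\]
Under pure noise this has probability at most $ke^{-cm}$. Under the rank one model, take the $b$ that maximizes $|\ell_1\cdot\hat w_b|$. Then $\|Y'\hat w_b\|^2/m'=1+(\ell_1\cdot\hat w_b)^2+o_{\mP}(1)$. For small $\delta'$ the test thus rejects with probability at least $\delta/2$. For any event $\cS$,
\begin{equation}\label{kl}
\KL(P\|Q)\ge P(\cS)\log\frac1{Q(\cS)}-\log2 .
\end{equation}
This gives $\KL(Y\|E)\ge cn$, which contradicts the rank one formula.
\end{proof}

\subsection{The exposed phase}

Let $\bar p(X)=\int p(OX)\,dO$, with Haar measure on $SO(m)$. This measure satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(f)\le\frac Cm\int\|\nabla f\|^2/f$ in the Frobenius metric \cite{Mec}. Apply it to $O\mapsto p(OX)$ and integrate over $X$:
\begin{equation}\label{lsi}
\KL(p\|\bar p)\le\frac Cm\sum_{i,j}\mE\,\cC_{ij}^2=Cn^2\,\cI .
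\end{equation}
Suppose that a set $\cS$ of matrices satisfies
\begin{equation}\label{test}
\mP(X\in\cS)\ge c,\qquad \mP(OX\in\cS)\le e^{-cn^2},
\end{equation}
where $O$ is an independent Haar rotation. Then (\ref{kl}) and (\ref{lsi}) give $\liminf\cI>0$. Lemma \ref{upper} gives $\liminf\cO(m,n,\rho')>0$ for every $\rho'>\rho$. It therefore suffices to establish (\ref{test}) under conditions of the form (b) and (c), and to apply it to a slightly smaller model. Below, $U\in\mR^{m\times k}$ is an orthonormal basis of the top $k$ eigenspace of $S$, and $b=\rho/\kappa=\omega\sqrt\alpha$. After the rotation by $O$, the span of $U$ is uniformly distributed.

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
Let $\cS$ be the event that the span of $U$ is within $\delta$ of the column space of some rank $k$ matrix in $(\operatorname{supp}P_z)^{m\times k}$. Distance means the operator norm distance of projectors. A $\delta$-ball in this Grassmannian has measure at most $(C_0\delta)^{k(m-k)}$, with $C_0$ absolute \cite{Sza}. Hence
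\[
\mP(OX\in\cS)\le|\operatorname{supp}P_z|^{mk}(C_0\delta)^{k(m-k)}\le e^{-mk}
\]
for a small $\delta=\delta(P_z,\kappa)$.

We next bound the distance from the span of $U$ to the column space of $Z$. Up to $o_{\mP}(1)$, the gap between the $k$-th and $(k+1)$-th eigenvalues of $\Gamma$ is $b(1-\sqrt\kappa)^2$, and $\|S-\Gamma\|\le3\sqrt\alpha(1+4b)$. The Davis--Kahan theorem bounds the distance by $C_\kappa(1+b)/\omega$. Likewise $\|E\|/\sqrt n\le2$, and the $k$-th singular value of $ZL/\sqrt n$ is at least $\sqrt b(1-\sqrt\kappa)^2$. Wedin's theorem bounds the distance by $C_\kappa/\sqrt b$. Use the first bound if $b\le\omega^{2/3}$ and the second otherwise. For $\omega\ge1$ the distance is at most $2C_\kappa\omega^{-1/3}$. Thus $\mP(X\in\cS)\to1$ for large $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(c)]
Fix $\alpha$ and $b>\sqrt\alpha$. Constants in this proof do not depend on small $\kappa$. In an orthonormal basis adapted to the column space of $Z$, the matrix $X$ splits into two independent blocks of rows. The first is $Y_1=\Gamma_1^{1/2}G$, where $G\in\mR^{k\times n}$ is standard normal and $\Gamma_1=(1+b)I+O(\sqrt\kappa)$. The second, $Y_2$, is pure noise.

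For $\lambda>(1+\sqrt\alpha)^2$ let $H=(\lambda I-Y_2^TY_2/n)^{-1}$. With high probability $H\succ0$. Then $S$ has $k$ eigenvalues above $\lambda$ if $Y_1HY_1^T/n\succ I$. Also,
\[
GHG^T/n=\big(\tfrac1n\tr H\big)I+O(\|H\|\sqrt\kappa).
\]
By the Marchenko--Pastur law, the limit of $\frac1n\tr H$ tends to $1/(1+\sqrt\alpha)$ as $\kappa\to0$ and $\lambda\downarrow(1+\sqrt\alpha)^2$. Since $b>\sqrt\alpha$, we can fix $\lambda$ so that $S$ has $k$ eigenvalues above it, with high probability, for all small $\kappa$.

Let $\Pi$ project on the column space of $Z$. A unit vector $u$ in the span of $U$ satisfies $\sqrt{\lambda n}\le\|Y_1\|\|\Pi u\|+\|Y_2\|$, so $\|\Pi u\|\ge c$. Hence there is a unique $V=\sqrt m\,UB$ with $\Pi V=Z$, and $\|B\|\le C_1$. Choose $t$ with $\Delta=\mE\cos(tz)-e^{-t^2/2}\ne0$, and define
\[
T(V)=\frac1{mk}\sum_{i,a}\Big[\cos(tV_{ia})-\exp\Big(-\frac{t^2\|V_{:,a}\|^2}{2m}\Big)\Big].
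\]
This function is bounded by $2$ and is $C/\sqrt{mk}$-Lipschitz in Frobenius norm.

Given $Z$, the law of $X$ and the events used above are invariant under rotations of $\ker\Pi$. So $V_{:,a}-Z_{:,a}$ has length $h_a\sqrt m$ with $h_a\le C$, and an independent uniform direction in $\ker\Pi$. It can be coupled to $h_ag$, where $g\sim N(0,I_m)$ is independent of $(Z,h_a)$, with mean square error $O(k)$. It follows that
\[
\mE T(V)=\Delta\cdot\frac1k\sum_a\mE e^{-t^2h_a^2/2}+O(\sqrt\kappa)+o(1).
\]
For small $\kappa$ we thus have $|T(V)|\ge c_1$ with probability at least $c$. Take $\cS$ to be the event that $|T(\sqrt m\,UB)|\ge c_1$ for some $B\in\mR^{k\times k}$ with $\|B\|\le C_1$.

For fixed $U$ and $B$, the function $O\mapsto T(\sqrt m\,OUB)$ has mean $o(1)$, since each column is uniform on a sphere. It is $C/\sqrt k$-Lipschitz. By concentration on $SO(m)$, its absolute value exceeds $c_1/2$ with probability at most $2e^{-cmk}$. A net of size $e^{Ck^2}$ for $B$ gives $\mP(OX\in\cS)\le2e^{Ck^2-cmk}$. This proves (\ref{test}) for each sufficiently small $\kappa$.
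\end{proof}

\section{Conclusion}

We compared spectral predictors with all predictors in factor regression with proportionally many independent factors. While individual loading vectors cannot be estimated, the law of the factors has no effect on the optimal risk. That risk equals $R_*$ and is attained with one eigendecomposition. Once the loadings can be estimated, the optimal risk drops strictly below $R_*$. Matrix denoising changes behavior at the same point.

Several questions remain open. We have not found the exact critical point at fixed $\kappa$, shown that it is the same along all subsequences, or computed the optimal risk beyond it. We have not shown that the transition is of first order, as \cite{BCKO} predicts. The improved predictor in Theorem \ref{thm2} uses a posterior mean, and we do not know whether any polynomial time method beats $R_*$. Finally, the proofs assume Gaussian loadings and white Gaussian noise, so they do not cover the general correlations allowed in \cite{Sto}.

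\end{document}
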